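# Worst-Case Optimal Convergence Rate of Resilient Consensus with Ternary Communication on Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast resilient consensus can be reached by exchanging only ternary data. Up to $F\ge1$ agents are malicious, delays vary arbitrarily below $\tau$, and each regular agent makes on average at most $\nu$ transmissions per unit time. Protocols are deterministic. The agents have labels and a common clock, and know their number $n$ and a bound on the initial states. Let $C=(h(p)+p)/\tau$, where $p=\min\{\nu\tau,2/3\}$ and $h$ is the binary entropy. For $r\ge 2F+1$ and $n\ge 2r$, we prove that the supremum of the exponential convergence rates that can be guaranteed on all $r$-robust directed graphs is exactly $(r-2F)C$ bits per unit time. It is approached without knowledge of the graph. On an undirected graph with connectivity $\kappa\ge2F+1$, minimum degree $\delta$, and $n\ge\kappa+2F$, the optimal rate lies between $(\kappa-F)C$ and $(\delta-F)C$. Where the bounds meet, we also obtain a data-rate theorem for resilient synchronization of unstable scalar agents.

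## I. INTRODUCTION

Agents that coordinate over a wireless network have little bandwidth and energy, and some of them may be compromised. In resilient consensus, the regular agents must agree while staying within the range of their initial states, whatever up to $F$ adversaries do. The standard solution is the family of mean subsequence reduced (MSR) algorithms, whose success is governed by graph robustness [1], [2].

Much effort has gone into making these algorithms communicate less, through quantization [3], event-triggering [4], and self-triggering [5]. Building on [7], Matsume, Wang, and Ishii [6] proposed to combine ternary data with infrequent transmissions. They proved approximate consensus under delays on $(2F+1)$-robust graphs. Their formal protocols, however, still broadcast real states, and their error guarantee deteriorates exponentially with the network size. This leaves open what performance ternary, infrequent, and delayed communication permits.

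In this paper, we answer that question for the exponential rate of convergence. For $r\ge2F+1$ and $n\ge 2r$, the best rate that deterministic protocols can guarantee on all $r$-robust directed graphs with $n$ nodes is, as a supremum,

$$
(r-2F)\,C,\qquad C=\frac{h(p)+p}{\tau},\qquad p=\min\Big\{\nu\tau,\frac23\Big\}. \tag{1}
$$

The rate does not depend on $n$, and every unit of robustness beyond $2F$ adds the full capacity $C$ of one link. On undirected graphs with $\kappa=\delta\ge2F+1$ and $n\ge\kappa+2F$, the optimal rate is $(\delta-F)C$. Thus an adversary costs two links in the worst directed networks, but only one in these undirected ones. Our protocols use labels, memory, a common clock, and the value of $n$. The results concern exponents, and the multiplicative constants are large.

Without adversaries, finite data rates are known to allow exponential convergence [8]. The closest work with adversaries is by Liang and Vaidya, for known point-to-point networks. They determined the throughput of Byzantine consensus in complete four-node networks [9], and that of Byzantine broadcast within a factor of three in $(2F+1)$-connected networks [10]. Communication-efficient agreement within the range of the regular inputs has been studied for complete networks [11], [12].

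The protocols of [9], [10] rely on dispute control [13], in which an agent reports inconsistencies to everyone. In a robust directed graph, an agent may have no path back to its neighbors, so its reports may never be heard. Moreover, reaching (1) leaves room for only one coded symbol per agent for each block of digits. That symbol must at once spread a proposal, test that the proposals are equal, and correct errors. We achieve this by combining robustness with a list-decoding inequality [14].

Section II formulates the problem, and Section III gives the upper bounds. Sections IV and V present protocols for directed and undirected networks. Section VI contains examples, and Section VII concludes.

## II. PROBLEM FORMULATION

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,n\}$. The neighbors of $i$ are the agents that it hears, $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$.

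**Definition 1** ([1]). The graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more neighbors outside that set.

An undirected graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected when fewer than $\kappa$ nodes are deleted.

### B. Ternary control and communication

Agent $i$ has the dynamics

$$
\dot x_i=u_i\in\{-1,0,1\},\qquad x_i(0)=\xi_i\in[0,1).
$$

It broadcasts a piecewise constant, left-continuous signal $\sigma_i(t)\in\{-1,0,1\}$, which is zero for $t\le0$. As suggested in [6], repeating a symbol is free, so a *transmission* is a change of $\sigma_i$. The value that agent $i$ has most recently received from $j\in\mathcal N_i$ is

$$
y_{ij}(t)=\sigma_j(t-\tau_{ij}(t)),\qquad 0\le\tau_{ij}(t)<\tau .
$$

The delays are unknown and otherwise arbitrary.

A *protocol* gives each agent a deterministic rule that determines $u_i(t)$ and $\sigma_i(t)$ from $t$, $\xi_i$, and the signals $y_{ij}$ before time $t$. This includes self-triggered and event-triggered rules with unlimited memory. Each agent knows its own label and those of its neighbors.

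### C. Adversarial model and convergence rate

The agents are divided into a regular set $\mathcal R$ and an unknown malicious set $\mathcal A$. A malicious agent broadcasts an arbitrary ternary signal. Unless stated otherwise, we use the *$F$-total model* $|\mathcal A|\le F$, with $F\ge1$. The *$F$-local model* requires only $|\mathcal N_i\cap\mathcal A|\le F$ for all $i\in\mathcal R$.

**Definition 2.** A protocol *achieves rate* $\rho$ on $\mathcal G$ if there is a constant $M$ such that the following hold for all initial states, adversaries, and delays, all $i,j\in\mathcal R$, and all $t\ge0$.

1. Safety condition: $x_i(t)\in\mathcal S=[\min_{l\in\mathcal R}\xi_l,\ \max_{l\in\mathcal R}\xi_l]$.
2. Consensus condition: $|x_i(t)-x_j(t)|\le M2^{-\rho t}$.
3. Frequency condition: agent $i$ makes at most $\nu t+M$ transmissions in $[0,t]$.

Let $\rho^*(\mathcal G)$ be the supremum of the achievable rates, where the protocol may depend on $\mathcal G$.

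After a given symbol, the number of ternary sequences of length $L$ with at most $m$ changes is $W(L,m)=\sum_{j\le m}\binom Lj2^j$. Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$. The function $h(x)+x$ increases up to $x=2/3$ and then decreases. Hence Stirling's formula gives, for fixed $M\ge0$,

$$
\lim_{L\to\infty}\frac{\log_2W(L,\nu\tau L+M)}{L\tau}=C. \tag{2}
$$

A similar count appears in [15] for a single control loop.

## III. LIMITS ON THE CONVERGENCE RATE

**Proposition 1.** Let agent $i$ have $d$ neighbors.

(a) If $d>F$, then $\rho^*(\mathcal G)\le(d-F)C$.

(b) If $d>2F$ and $i$ lies on no directed cycle, then $\rho^*(\mathcal G)\le(d-2F)C$.

**Proof.** Consider a protocol achieving rate $\rho$. On links from regular agents, choose the delays so that $y_{lj}(t)=\sigma_j(\tau\lfloor t/\tau\rfloor)$. Call signals of this form *sampled*. Up to time $t$, a regular agent has at most $W_t=W(\lfloor t/\tau\rfloor,\nu t+M)$ possible sampled signals.

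A malicious agent can show a different, arbitrary sampled signal on each outgoing link. To do so, it runs through all three symbols in every interval $((m-1)\tau/2,\,m\tau/2]$, $m\ge1$. For $m\ge2$ and $t\in[m\tau/2,(m+1)\tau/2)$, the delay makes the receiver read a point of that interval carrying the desired symbol. For $t<\tau$, the receiver reads time $0$. All these delays are below $\tau$.

(a) Split $\mathcal N_i$ into $K$ and $B$ with $|B|=F$. Let $i$ start from $0$ and all other agents from $\xi$. Let everyone follow the protocol over sampled links, except that the links from $B$ to $i$ deliver zero.

The agents other than $i$ cannot distinguish this run from an execution with $\mathcal A=\{i\}$. By safety, those in $K$ stay at $\xi$. For the agents outside $B$, the run is also an execution with $\mathcal A=B$. Hence $|x_i(t)-\xi|\le M2^{-\rho t}$.

Take $W_t^{|K|}+1$ values of $\xi$ in $[0,1)$ with spacing $1/(W_t^{|K|}+1)$. Two of them produce the same sampled signals on $K$ up to time $t$, and thus the same $x_i(t)$. Therefore

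$$
2M2^{-\rho t}\ge \frac1{W_t^{|K|}+1}. \tag{3}
$$

Letting $t\to\infty$ and using (2) gives $\rho\le|K|C$.

(b) Split $\mathcal N_i$ into $K,B,B'$ with $|B|=|B'|=F$. Let $E_\xi$ be the fault-free sampled execution in which all agents start, and hence stay, at $\xi$. As above, there are $\xi,\xi'$ at distance at least $1/(W_t^{|K|}+1)$ with the same sampled signals on $K$ up to time $t$. Consider two executions in which $i$ starts from $0$.

- The other agents start from $\xi$. The set $B'$ is malicious. It shows its signals of $E_{\xi'}$ to $i$ and those of $E_\xi$ to everyone else.
- The other agents start from $\xi'$. The set $B$ is malicious. It shows its signals of $E_\xi$ to $i$ and those of $E_{\xi'}$ to everyone else.

No path leads from $i$ to any of its neighbors, so its regular neighbors behave as in $E_\xi$ and $E_{\xi'}$, respectively. In particular, the agents in $K$ stay at $\xi$ in the first execution and at $\xi'$ in the second. Agent $i$ sees the same signals up to time $t$ in both, so (3) follows again. ∎

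Part (a) adapts the cut argument of [9], and part (b) is a Singleton-type bound. That an oscillating agent can exploit delays was observed in [16].

## IV. CONSENSUS PROTOCOL FOR DIRECTED NETWORKS

### A. Rounds, prefixes, and control

This subsection applies to any graph and is also used in Section V.

Fix $0<C'<C$. By (2), there is $L$ with $\lfloor\log_2W(L,\nu\tau L)\rfloor\ge C'L\tau$. Agents hold each symbol on an interval $(l\tau,(l+1)\tau]$. Receivers read it at time $(l+1)\tau$, which gives the correct symbol for every delay. Bits are encoded in words of $L$ symbols with at most $\nu\tau L$ changes, and illegal words are read as zero bits.

This implements a *round*, in which every agent broadcasts $N$ bits, in time at most $N/C'+L\tau$. Any succession of rounds satisfies the frequency condition. The schedule of rounds will always be common to the regular agents. We allow malicious agents to deliver different messages to different receivers.

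The regular agents maintain a common binary word, the *prefix*, which is initially empty. It represents a dyadic interval $[a,b)\subseteq[0,1)$. Agent $i$ is *low* if $\xi_i<a$, *high* if $\xi_i\ge b$, and *inside* otherwise. The prefix is *valid* if some regular agent is not low and some regular agent is not high. In that case $[a,b]$ meets $\mathcal S$. Valid prefixes are also used in [11]. We need two operations on them.

- *Stopping.* If the prefix is valid and some regular agent is low, then $a\in\mathcal S$. The agents may then stop communicating and settle at $a$. The same holds for high agents and $b$.
- *Slow step.* Suppose that the agents can agree on a bit that is the input of some regular agent. Let agent $i$ input $1$ exactly when $\xi_i\ge(a+b)/2$. Appending the result preserves validity.

Let $J(t)$ be the current interval $[a,b]$, or the chosen point after stopping. Each agent applies $u_i=\pm1$ toward $J(t)$ while outside it, and $u_i=0$ otherwise.

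**Lemma 1.** Suppose that the prefix is always valid and that, until the agents stop, its length at time $t$ is at least $\rho t-M_0$ for a constant $M_0$. Then rate $\rho$ is achieved.

**Proof.** Since $J(t)$ meets $\mathcal S$, moving from a point of $\mathcal S$ toward $J(t)$ never leaves $\mathcal S$. The intervals are nested. So after time $t$, every regular agent approaches $J(t)$ at unit speed and remains in it after arrival. Thus $x_i(t+1)\in J(t)$, and $J(t)$ has length at most $2^{M_0-\rho t}$. ∎

### B. Flags and binary agreement

For the rest of this section, $\mathcal G$ is $r$-robust and $k=r-2F\ge1$. Let $\mathcal B$ list the subsets of $\mathcal V$ of size at most $F$. In the $F$-local model, let it list all subsets. We use only two facts about the adversaries: $\mathcal A\in\mathcal B$, and each regular agent has at most $F$ malicious neighbors.

Call a nonempty set $Z\subseteq\mathcal R$ *$d$-closed* if each member has at most $d$ regular neighbors outside $Z$. A member of an $(F+k-1)$-closed set has at most $r-1$ neighbors outside it in total. Hence

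$$
\text{any two }(F+k-1)\text{-closed sets intersect.} \tag{4}
$$

The procedure $\mathrm{Spread}(B)$ lasts $n$ one-bit rounds. Each agent has a flag and broadcasts it in every round. It turns the flag on, for the rest of the procedure, when at least $F+1$ neighbors outside $B$ show theirs on.

**Lemma 2.** Let $X$ be the set of regular agents that start on.

1. If $X=\emptyset$, all regular agents stay off.
2. If $B\subseteq\mathcal A$ and some regular agent ends off, then $\mathcal R\setminus X$ contains an $F$-closed set. If moreover $B=\mathcal A$, the regular agents that end off form such a set.
3. If $B\subseteq\mathcal A$ and $X$ contains an $F$-closed set, all regular agents end on.

**Proof.** Among $F+1$ neighbors one is regular, which gives part 1. For part 2, let $O_m$ be the set of regular agents that are off after $m$ rounds. The sets $O_0\supseteq\dots\supseteq O_n$ are nonempty, so $O_m=O_{m+1}$ for some $m$. This set is $F$-closed. If $B=\mathcal A$, only regular flags matter, so nothing changes afterwards. Part 3 follows from part 2 and (4). ∎

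The procedure $\mathrm{Agree}$ acts on one bit per agent. For each $B\in\mathcal B$ in turn, it does the following.

1. Run $\mathrm{Spread}(B)$ with the holders of $1$ on. Agents that end on adopt $1$.
2. Run $\mathrm{Spread}(B)$ with the holders of $0$ on. Agents that end on adopt $0$.

By Lemma 2(1), unanimity among the regular agents is never lost. When $B=\mathcal A$, the regular holders of $0$ after step 1 form an empty or $F$-closed set, so step 2 ends in unanimity. Thus the output is common and is the input of some regular agent. Enumerating fault sets is an idea from [17], and following a maximum by a minimum is one from [18].

### C. Shares

Choose an integer $s>n$, put $D=k(s-n)$, and take a prime $q>\max\{n,D\}$. A *block* consists of $w=\lfloor D\log_2q\rfloor$ binary digits. Identify the blocks with distinct polynomials over $\mathbb F_q$ of degree less than $D$. Agent $j$'s *share* of a polynomial $f$ is

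$$
\varphi_j(f)=f\bmod (X-j)^s,
$$

which takes $\lceil s\log_2q\rceil$ bits.

The next lemma is a form of the theorem of Chen and Zhang [14], and its Wronskian step is from [19]. We include a proof for completeness.

**Lemma 3.** Let $f_1,\dots,f_N$ be distinct polynomials of degree less than $D$, where $2\le N\le n$. Given any $Y_1,\dots,Y_n$, let $n_j=|\{\mu:\varphi_j(f_\mu)=Y_j\}|$. Then

$$
\sum_{j}\max\{n_j-1,0\}<k(N-1).
$$

In particular, the shares of $k$ agents determine a block.

**Proof.** Let $U$ be the span of the differences $f_\mu-f_1$. Put $d=\dim U$ and $d_j=\dim(U\cap\ker\varphi_j)$.

Take a basis of $U$ with distinct degrees. Its Wronskian has degree less than $dD$. It is nonzero, because its top coefficient is a nonzero multiple of the Vandermonde determinant of these degrees, which are below $q$. A change of basis only multiplies the Wronskian by a nonzero constant. Using a basis that extends one of $U\cap\ker\varphi_j$, we see that it is divisible by $(X-j)^{(s-n)d_j}$. Hence $\sum_jd_j<kd$.

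Relabel so that $f_1,\dots,f_{d+1}$ are affinely independent. Put each polynomial in class $m$, where $m$ is least such that it lies in the affine hull of $f_1,\dots,f_m$. There are $d+1\ge2$ nonempty classes, and representatives of distinct classes are affinely independent. Therefore the polynomials counted by $n_j$ meet at most $d_j+1$ classes. If $n_{jm}$ of them lie in class $m$, then

$$
\max\{n_j-1,0\}\le d_j+\sum_m\max\{n_{jm}-1,0\}.
$$

Sum over $j$. By induction on $N$, a class of size $N_m$ contributes at most $k(N_m-1)$, which is trivial if $N_m=1$. The total is less than $kd+k(N-d-1)=k(N-1)$. The last claim is the case $N=2$. ∎

### D. Resilient consensus protocol

The protocol runs in *epochs*. Each epoch uses a guess $B$ of the malicious set, and the guesses cycle through $\mathcal B$. Within an epoch, blocks are numbered $1,2,\dots$, starting after the prefix with which the epoch begins.

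An agent acts as a *proposer*, sending shares before they are verified, until it fails a test. It then becomes a *follower* and sends only verified shares, with a lag. A regular agent issues its tentative shares in block order, and likewise its certified shares. Receivers therefore infer block numbers by counting.

---

**Algorithm 1: One epoch with guess $B$**

1. *(Endpoints)* Run $\mathrm{Spread}(\emptyset)$ with the low agents on, then $\mathrm{Agree}$ on the final flags. If the result is $1$, stop at $a$. Otherwise do the same with the high agents and $b$.

2. *(Levels)* Inside agents take level $0$. In rounds $\eta=1,\dots,n-1$, each agent reports whether it has a level. An agent without one that hears "yes" from $k$ neighbors outside $B$ takes level $\eta$ and chooses $k$ such neighbors as parents. Agents with a level start as proposers. The others start as followers with pointer $1$.

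3. For $m=1,2,\dots$, run *frame* $m$:

   a. *(Data)* A proposer $i$ of level $\eta<m$ forms a candidate $f_i$ for block $m-\eta$ and broadcasts $\varphi_i(f_i)$ as a *tentative* share. If $\eta=0$, the candidate is that block of $\xi_i$. Otherwise it is the block fitting the parents' tentative shares, or a default block if these are missing or fit none. A follower that has decoded the block at its pointer broadcasts its own share of it as *certified* and advances the pointer. All other agents send a blank.

   b. *(Test of block $\ell=m-n$, if $\ell\ge1$)* Run $\mathrm{Spread}(\emptyset)$ with the followers on, with one change. A proposer $i$ also counts a neighbor $j$ as on if $j$'s tentative share of block $\ell$ is missing or does not fit $i$'s candidate. Agents that end off are *sure* of block $\ell$. They say so in a one-bit round, which certifies their tentative shares of it. Proposers that end on become followers with pointer $\ell$. Then run $\mathrm{Spread}(\emptyset)$ with the agents that are not sure on. Agents that end off are *confident* of block $\ell$.

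   c. *(Decoding)* A follower decodes a block as $f$ once the certified shares of that block from $F+k$ neighbors fit $f$.

   d. *(Vote on block $\ell=m-2n$, if $\ell\ge1$)* Each agent that is sure of block $\ell$ or has decoded it provisionally appends it to the prefix. Run $\mathrm{Spread}(\emptyset)$ twice. In the first run, those of these agents that are not low for the extended prefix start on. In the second, those that are not high start on. An agent votes $1$ if it is confident of block $\ell$ and ends on both times, and votes $0$ otherwise. Run $\mathrm{Agree}$ on the votes. If the result is $1$, the block is appended. Otherwise the epoch *fails*: the agents perform $w$ slow steps and begin the next epoch.

---

### E. Resilient consensus analysis

The following is our main result.

**Theorem 1.** Let $F\ge1$ and $r\ge2F+1$.

(i) For every $\rho<(r-2F)C$, Algorithm 1 with suitable $C'$ and $s$ achieves rate $\rho$ on every $r$-robust directed graph with $n$ nodes. This holds in the $F$-total and $F$-local models. The parameters depend only on $n,F,r,\tau,\nu,\rho$.

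(ii) If $\mathcal G$ is $r$-robust and some agent with exactly $r$ neighbors lies on no directed cycle, then $\rho^*(\mathcal G)=(r-2F)C$. Such graphs exist for all $n\ge2r$.

**Proof.** Steps 1–3 hold for every guess $B$.

*1) Regular agents sure of a block have the same candidate.* Suppose that some regular agent is sure of block $\ell$. As in Lemma 2, the set $O$ of regular agents that are off is unchanged in some round of the first $\mathrm{Spread}$ of the test. This set consists of proposers and contains all sure regular agents.

Let $f^{(1)},\dots,f^{(N)}$ be the distinct candidates in $O$, and let $P_\mu\subseteq O$ be the set of holders of $f^{(\mu)}$. For $j\in O$, put $Y_j=\varphi_j(f_j)$, and define

$$
Q_\mu=\{j\in O:\ Y_j=\varphi_j(f^{(\mu)})\}\supseteq P_\mu .
$$

In that round, an agent of $P_\mu$ counts every regular neighbor outside $Q_\mu$ as on. It stays off, so it has at most $F$ such neighbors. Thus $P_\mu$ is $(F+|Q_\mu\setminus P_\mu|)$-closed. By (4), $|Q_\mu\setminus P_\mu|\ge k$ for all but at most one $\mu$. In the notation of Lemma 3,

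$$
\sum_{j\in O}(n_j-1)=\sum_\mu|Q_\mu\setminus P_\mu|\ge k(N-1).
$$

That lemma forces $N=1$. Denote the common candidate by $f^\ell$.

Every decoding uses at least $k$ shares certified by regular agents. By induction on time, a regular agent can therefore decode block $\ell$ only as $f^\ell$. If no regular agent is sure of the block, none decodes it.

*2) If a regular agent is confident of block $\ell$, all regular agents know $f^\ell$ at the vote on it.* By Lemma 2(2), there is an $F$-closed set $Z$ of agents sure of block $\ell$. Followers remain followers throughout the epoch, so the agents of $Z$ were also sure of all earlier blocks. They certify each block $\ell'\le\ell$ in frame $\ell'+n$.

By (4), no subset of $\mathcal R\setminus Z$ is $(F+k-1)$-closed. So we can order $\mathcal R\setminus Z$ as $i_1,i_2,\dots$ such that $i_\mu$ has at least $F+k$ neighbors in $Z\cup\{i_1,\dots,i_{\mu-1}\}$.

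We claim that $i_\mu$ certifies each block $\ell'\le\ell$ by the end of frame $\ell'+n+\mu$. Use induction on $\mu$ and then on $\ell'$. The claim is clear if $i_\mu$ is sure of block $\ell'$. Otherwise, by the end of frame $\ell'+n+\mu-1$, it is a follower, it has certified all earlier blocks, and it holds $F+k$ certified shares of $f^{\ell'}$. It has thus decoded block $\ell'$, and it sends its share in the next frame at the latest. Since $\mu<n$, all of this precedes the vote in frame $\ell+2n$.

*3) Safety condition.* If a vote returns $1$, some regular agent voted $1$. By step 2, all regular agents append the same block. By Lemma 2(1), some regular agent is not low and some regular agent is not high for the new prefix, so it is valid. Slow steps preserve validity. Lemma 2(1) also shows that the agents stop at $a$ (or $b$) only if some regular agent is low (or high).

*4) Fewer than $(n+1)|\mathcal B|$ epochs fail.* The set of regular inside agents never grows. It suffices to show that it shrinks in every failed epoch with $B=\mathcal A$, counting the slow steps as part of the epoch.

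Let $H$ be this set at the start of such an epoch. Suppose that the epoch fails at block $\ell$ and that all of $H$ remains inside afterwards. Then the initial states in $H$ have the same blocks $1,\dots,\ell$.

Both endpoint tests returned $0$. By Lemma 2(2), there are $F$-closed sets $Z^+$ with no low agent and $Z^-$ with no high agent. By (4), $\emptyset\ne Z^+\cap Z^-\subseteq H$.

Let $\Lambda\supseteq H$ be the set of regular agents that obtain a level. We show that $\Lambda=\mathcal R$. Since $B=\mathcal A$ and $H\ne\emptyset$, the assignment of levels reaches a fixed point in its $n-1$ rounds. Hence each regular agent outside $\Lambda$ has at most $k-1$ neighbors in $\Lambda$. The sets $Z^+\setminus\Lambda$ and $Z^-\setminus\Lambda$ are disjoint, and each is empty or $(F+k-1)$-closed. By (4), one is empty, so $\Lambda$ contains an $F$-closed set. The set $\mathcal R\setminus\Lambda$ is empty or $(k-1)$-closed, and (4) excludes the latter.

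So all regular agents start as proposers, and all their parents are regular. Consider the blocks $\ell'=1,\dots,\ell$ in order, assuming inductively that no regular agent has become a follower before the test of block $\ell'$. All tentative shares of that block are sent before its test. By induction on the level, every regular candidate is the common block of $H$. In the test, only malicious neighbors are counted as on, so all regular agents are sure and confident.

For the prefix extended by block $\ell$, no agent of $Z^+$ is low and no agent of $Z^-$ is high. By Lemma 2(3), all regular agents vote $1$. This contradicts the failure.

*5) Consensus condition.* A frame has one round carrying a share and its type. It also has one-bit rounds, whose number is bounded independently of $s$ and $q$. Its duration is thus at most $T=(s\log_2q)/C'+\beta$, with $\beta$ independent of $s$ and $q$.

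Apart from the first $2n$ frames and the last frame of each epoch, every frame appends $w$ digits. By step 4, the total time spent on everything else is bounded by a constant. Until the agents stop, the prefix therefore has length at least $wt/T-M_0$ at time $t$, for a constant $M_0$. As $s\to\infty$, we have $w/T\to kC'$. Taking $C'$ close to $C$ and applying Lemma 1 proves (i).

*6) Optimality.* The equality in (ii) follows from (i) and Proposition 1(b). For existence, take a complete graph on $n-1\ge2r-1$ nodes. It is $r$-robust, because the smaller of two disjoint sets has at least $r$ nodes outside it. Add an agent that hears $r$ of these nodes and is heard by none. If one of the two sets in Definition 1 consists of the new agent alone, that agent meets the condition. Otherwise delete it and use the complete graph. ∎

The test in step 1 is related to the coded equality checks of [10], for known graphs, and [20], for complete graphs. Here the code is the same for all graphs, and robustness supplies exactly the count that Lemma 3 forbids. Step 2 takes the place of dispute control. A misled agent falls behind by a bounded number of frames and continues at full speed, without informing any agent upstream.

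## V. CONSENSUS PROTOCOL FOR UNDIRECTED NETWORKS

With two-way links, objections can be heard by everyone, and a higher rate is possible.

**Theorem 2.** Let $\mathcal G$ be undirected and $\kappa$-connected with minimum degree $\delta$. Let $F\ge1$, $\kappa\ge2F+1$, and $n\ge\kappa+2F$. In the $F$-total model,

$$
(\kappa-F)C\le\rho^*(\mathcal G)\le(\delta-F)C .
$$

For the lower bound, the agents need to know $n$ and $\kappa$, but not the graph.

**Proof.** The upper bound is Proposition 1(a). For the lower bound, put $k=\kappa-F$ and use the rounds, prefixes, and control of Section IV-A.

*1) Announcements.* To relay a bit from agent $j$, run an $n$-round flood for each $B\subseteq\mathcal V\setminus\{j\}$ with $|B|\le F$. The flag of $j$ is its bit. Every other agent starts off and turns on when a neighbor outside $B$ is on. A receiver reads $1$ exactly when it ends on in every flood.

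Suppose that $j$ is regular. If its bit is $0$, the flood with $B=\mathcal A$ leaves all regular agents off. If its bit is $1$, every flood reaches all of them. Indeed, deleting $\mathcal A\cup B$ leaves a connected graph, in which each agent of $B$ has a neighbor.

This simulates a complete network, as in [21]. In a complete synchronous network with $n>3F$, there is a deterministic algorithm of fixed length after which all regular agents hold the same value for a given sender, and this is the sender's value if the sender is regular [22]. We call this an *announcement*. Taking the majority of announced bits provides slow steps.

*2) The common record.* The regular agents keep a common graph $\mathcal G'$, initially formed by the edges announced by both endpoints. They also record each of its agents as low, inside, or high, initially inside. We maintain three properties:

- $\mathcal G'$ contains all regular agents and all edges of $\mathcal G$ between them.
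- Its edges at regular agents are edges of $\mathcal G$.
- The records of regular agents are true.

At the start of an epoch, the agents stop at $a$ if $F+1$ agents are recorded low, and otherwise at $b$ if $F+1$ are recorded high. If they do not stop, at least $n-3F\ge k$ regular agents are inside. Call a set $Q$ *admissible* if it induces a $k$-connected subgraph of $\mathcal G'$ and contains at least $k$ agents recorded inside. Then $\mathcal R$ is admissible. Below, "neighbor" and "inside" refer to the record.

*3) The code.* Let $\mathbb F=\mathbb F_{2^s}$. A block is now a vector in $\mathbb F^k$, that is, $ks$ digits. A code assigns a row vector $\alpha_j\in\mathbb F^k$ to each inside agent $j$, and a scalar $c_{jl}$ to each other agent $j$ and each of its neighbors $l$. Define row vectors $g_j\in\mathbb F[[z]]^k$ by

$$
g_j=\alpha_j\quad(j\text{ inside}),\qquad g_j=z\sum_lc_{jl}g_l\quad(\text{otherwise}). \tag{5}
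$$

We claim that, for $s$ large in terms of $n$, some code has the following property. For every admissible $Q$, the equations

$$
g_j(v_i-v_j)=0\qquad\text{for all adjacent } i,j\in Q \tag{6}
$$

force the column vectors $v_i\in\mathbb F((z))^k$, $i\in Q$, to be equal.

To prove this, first put $z=1$ and regard $\alpha,c$ as indeterminates over $\mathbb F_2$. Fix $Q$, and normalize one $v_i$ to zero. The coefficients of (6) are rational functions whose common denominator is the determinant of the linear system (5). We show that some minor of full column size is nonzero, by exhibiting suitable values of $\alpha,c$ in an extension field.

Choose a set $K\subseteq Q$ of $k$ inside agents and give them the standard basis as their vectors $g_j$. For $j\in Q\setminus K$, impose $g_j=\sum_l\gamma_{jl}g_l$, where $l$ runs over the neighbors of $j$ in $Q$ and the $\gamma_{jl}$ are new indeterminates. This system is nonsingular, since it is so at $\gamma=0$.

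For each $i\in Q$, the vectors of $i$ and its neighbors in $Q$ have rank $k$. Indeed, Menger's theorem gives $k$ disjoint paths in $Q$ from $K$ to this neighborhood. Setting $\gamma=1$ along the paths and $\gamma=0$ elsewhere keeps the system nonsingular and carries the basis to their endpoints.

Now let (6) hold, and put $Y_j=g_jv_j$. For $j\in Q\setminus K$,

$$
Y_j=\sum_l\gamma_{jl}g_lv_j=\sum_l\gamma_{jl}Y_l .
$$

By nonsingularity, $Y_j=g_jv$ for all $j\in Q$, where $v=(Y_l)_{l\in K}$. Thus $g_l(v_i-v)=0$ for $l=i$ and for all neighbors $l$ of $i$ in $Q$. The rank property gives $v_i=v$.

This choice is an instance of (5) at $z=1$. Take $\alpha_j=g_j$ for the inside agents of $Q$, take $c_{jl}=\gamma_{jl}$ for its other agents, and set all remaining coefficients to zero. The determinant of (5) is nonzero here, since it equals $1$ at $\gamma=0$. So the required minor exists.

Multiply the numerators of these minors, over all admissible $Q$, by the determinant of (5). The result is a nonzero polynomial whose degree is bounded in terms of $n$. For large $s$, it is nonzero at some point $(\alpha,c)$ over $\mathbb F$. Restoring $z$ replaces $c$ by $zc$. The minors remain nonzero as functions of $z$, because they are nonzero at $z=1$. This proves the claim.

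All agents select the first such code in a fixed order. Let $\Delta$ be the largest order of vanishing of the selected minors at $z=0$. For $v_i\in\mathbb F[[z]]^k$ and $m\ge\Delta$, multiplication by the adjugate gives

$$
\text{(6) holds modulo }z^{m+1}\ \Longrightarrow\ \text{the }v_i\text{ agree modulo }z^{m+1-\Delta}. \tag{7}
$$

*4) Frames.* An inside agent $j$ writes the remaining blocks of $\xi_j$ as $f_j=\sum_{m\ge0}f_j[m]z^m$. In frame $m=0,1,\dots$, it broadcasts $\alpha_jf_j[m]$. Every other agent $j$ broadcasts the combination, with coefficients $c_{jl}$, of the symbols received in the previous frame, or zero if $m=0$.

Each agent $i$ then looks for $v_i\in\mathbb F[[z]]^k$ such that the series received from each neighbor $l$ equals $g_lv_i$ modulo $z^{m+1}$. An inside agent must use $v_i=f_i$. The agent *objects* if there is no such $v_i$. Every agent of $\mathcal G'$ announces whether it objects.

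Suppose that nobody does. By (5), each regular agent $j$ has sent $g_jv_j$ modulo $z^{m+1}$. So (6) holds modulo $z^{m+1}$ with $Q=\mathcal R$. If $m\ge\Delta$, then by (7) all regular agents know the same block $m-\Delta$, and they append it. It is the block of every regular inside agent, so the prefix stays valid and the records stay true.

*5) Objections.* An objection in frame $m$ ends the epoch. Put $m_0=\max\{m-\Delta,0\}$, and let $\bar f$ collect the blocks $0,\dots,m_0-1$ accepted in this epoch. Before frame $m_0$, every symbol sent or received by a regular agent was the corresponding coefficient of $g_l\bar f$, where $l$ is the sender. Call these symbols nominal.

Each agent now announces the symbols it sent in frames $m_0,\dots,m$. Each inside agent also announces its blocks $m_0,\dots,m$. The record is then updated as follows.

- Each agent announces the neighbors whose announced symbols differ from what it received. These edges are deleted. None of them joins two regular agents.
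- If no edge was deleted, the nominal and announced symbols form a transcript that is true for every regular agent. Any agent whose announced symbols or objection do not follow from this transcript, $\bar f$, and its announced blocks is malicious, and it is deleted.
- Slow steps determine blocks $m_0,\dots,m$. Inside agents that announced different blocks are recorded low or high accordingly.

If the record were unchanged, the transcript would describe a fault-free run in which all inside agents have the same blocks $0,\dots,m$. Nobody objects in such a run. Hence every objection changes the record, which can happen at most $n^2+2n$ times.

*6) Rate.* A frame lasts at most $s/C'+\beta$, with $\beta$ independent of $s$. All but at most $\Delta+1$ frames of each epoch append $ks$ digits. There are finitely many records, so $\Delta$ and the total time spent on objections are bounded. Letting $s\to\infty$ and $C'\to C$ in Lemma 1 completes the proof. ∎

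The cycle of checking and diagnosis follows [9], [10], [13]. The use of disjoint paths to prove generic rank follows [23], [24]. The code (5) lets a single broadcast stream both inform the agents that are not inside and check equality. In [10], dissemination and checking occupy separate phases.

## VI. EXAMPLES

### A. Robustness versus transmission frequency

Table I evaluates the formulas for $F=1$ and $\tau=0.1$, the values of the small example in [6].

**TABLE I.** Optimal rates in bits per unit time, for $n\ge10$.

| Network | $\nu=1$ | $\nu\ge20/3$ |
|---|---|---|
| Worst 3-robust directed graph | 5.69 | 15.85 |
| Worst 5-robust directed graph | 17.07 | 47.55 |
| Undirected, $\kappa=\delta=3$ | 11.38 | 31.70 |
| Undirected, $\kappa=\delta=5$ | 22.76 | 63.40 |

In these networks, nothing is gained by transmitting more than $2/(3\tau)$ times per unit time. Every 5-robust network with $\nu=1$ admits a higher rate than the worst 3-robust network does at any frequency.

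### B. Random networks

The simulations in [6] use random geometric graphs in the unit square. Fix $d\ge2F+1$, and increase the communication radius until the minimum degree reaches $d$. Penrose [25] proved that the resulting graph is $d$-connected with probability tending to one as $n\to\infty$. In that event, for $n\ge d+2F$, Theorem 2 gives $\rho^*(\mathcal G)=(d-F)C$.

### C. Unstable agents

Let $\dot x_i=\lambda x_i+u_i$ with $\lambda>0$. We say that the agents *synchronize resiliently* if the frequency condition holds, $x_i(t)\in e^{\lambda t}\mathcal S$ for all $i\in\mathcal R$, and the disagreement among regular agents is bounded uniformly over time and executions. The following is a counterpart of the classical data-rate theorem [26].

**Corollary 1.** Let $k=r-2F$ for a graph as in Theorem 1(ii), or let $k=\delta-F$ for a graph as in Theorem 2 with $\kappa=\delta$.

- If $\lambda<kC\ln2$, resilient synchronization is possible with $u_i\in\{-U,0,U\}$ for large enough $U$, and the disagreement decays exponentially.
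- If $\lambda>kC\ln2$, it is impossible even with unrestricted inputs.

**Proof.** Put $\tilde x_i=e^{-\lambda t}x_i$. Synchronization means that the $\tilde x_i$ satisfy Definition 2 with $\rho=\lambda/\ln2$. The proof of Proposition 1 does not use the bound on the inputs, which gives the second claim.

For the first, run the protocol with $\lambda/\ln2<\rho<kC$, and steer $\tilde x_i$ toward $J(t)$ at speed $Ue^{-\lambda t}$. Put $J(-1)=[0,1]$. For large $U$, the length of $J(t-1)$ is at most $Ue^{-\lambda(t+1)}$ for all integers $t\ge0$. By induction, $\tilde x_i$ lies in $J(t)$ from time $t+1$ on. The disagreement is therefore $O(e^{\lambda t}2^{-\rho t})$, and safety follows as in Lemma 1. ∎

## VII. CONCLUSION

We have determined the best exponential rate of resilient consensus that ternary communication can guarantee on $r$-robust directed graphs with $r\ge2F+1$ and $n\ge2r$. We have also determined the optimal rate of each undirected graph with $\kappa=\delta\ge2F+1$ and $n\ge\kappa+2F$. Our protocols read their links only at prescribed times, so in these cases continuous monitoring of the received signals cannot improve the rate.

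The exact rate of other individual graphs remains open. In addition, our protocols enumerate the possible malicious sets. Their overhead is polynomial in $n$ for fixed $F$ in the $F$-total model, but exponential in general. Reducing it would be necessary to obtain practical gains at moderate accuracy.
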